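# Optimal Ratios for Distributed Group Fair k-Center Clustering: Separating Randomized from Deterministic Algorithms

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the Group Fair k-Center (GFkC) problem in the two-round distributed model, where every machine sends a single summary to a coordinator. Wu et al. (AAMAS 2024) obtained a $(3+\epsilon)$-approximation with communication exponential in the doubling dimension. For general metrics, the best known ratio is 9 (WWW 2022). We determine the best ratio that small summaries allow in general metrics. In polynomial time, the optimal ratio is **9 for deterministic algorithms** unless P = NP, and **7 for randomized algorithms** unless NP = RP. Without a time bound, the optimal ratios are **7** and **5**, unconditionally. Our algorithms have violation 1, and the number of words they communicate depends on neither the dimension nor the number of points. The main tool is a partition of the data into highly connected blocks, inside which approximate counts from a random sample are enough to prescribe exact cluster sizes. Our lower bounds also show that a $(3+\epsilon)$-approximation requires communication exponential in the doubling dimension.

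**KEYWORDS:** Fair Clustering; Distributed Algorithms; Lower Bounds

## 1 INTRODUCTION

The k-Center problem asks for $k$ clusters whose largest radius is as small as possible. In the Group Fair k-Center (GFkC) problem, each of the $n$ points has one of $m$ colors, and the share of each color in each cluster must lie in a given interval. A point may therefore have to join a center other than its nearest one, and the assignment is part of the output. We consider inputs that are split arbitrarily among $l$ machines. Each machine sends a summary to a coordinator, which chooses the centers and tells the machines how to assign their points.

Chierichetti et al. [9] introduced fair clustering for two colors. Bercea et al. [5] gave a sequential 3-approximation with violation 1 for the GFkC problem, and related guarantees appear in [1, 3, 15]. Better sequential ratios are known when the running time may be superpolynomial in $k$ [14, 16].

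In the distributed setting, Bera et al. [4] gave a two-round 9-approximation with violation 7. Wu et al. [18] reached ratio $3+\epsilon$ with violation 1 by sending $O(km(4/\epsilon)^D)$ words per machine, where $D$ is the doubling dimension. Ceccarello et al. [8] also approach the sequential ratio in doubling metrics. The closest lower bound we know is due to Chiplunkar et al. [10], who showed that small summaries cannot beat ratio 4 for ordinary k-Center.

This raises a question: how close to the sequential ratio can one get when the summary may not grow with $D$? The algorithms in [4, 18] replace a group of points by one weighted representative. They pay the radius of the group twice, once to move the points to the representative and once to move them back. Random sampling is the usual alternative for fair k-Median and k-Means [2, 7], where a few misplaced points cost little. For k-Center, one misplaced point determines the cost. Moreover, a small sample miscounts by a constant fraction of the data, while violation 1 requires essentially exact counts.

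**Our Contributions:** We answer the question exactly.

- We give a randomized polynomial-time 7-approximation with violation 1, improving the ratio 9 of [4]. With exhaustive search at the coordinator, the same summary gives ratio 5.
- We prove that the improvement requires randomness. Deterministic algorithms cannot beat 9 in polynomial time unless P = NP, and they cannot beat 7 in any amount of time.
- We prove that both randomized ratios are optimal. One construction gives all four lower bounds.

Table 1 lists the results. Section 2 defines the model and the terms *violation* and *slack*.

**Table 1: Two-round algorithms for the GFkC problem.**

| Metric | Type | Time | Ratio | Words sent per machine | Reference |
|---|---|---|---|---|---|
| doubling | deterministic | poly | $3+\epsilon$ | $O(km(4/\epsilon)^D)$ | [18] |
| general | deterministic | poly | 9 | $O(km\log n)$ | [4] |
| general | deterministic | poly | 9, optimal unless P = NP | $O(km)$ | Thms. 1.1, 1.3 |
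| general | deterministic | $(kl)^k$ poly | 7, optimal | $O(km)$ | Thms. 1.1, 1.2 |
| general | randomized | poly | 7, optimal unless NP = RP | $O(k^4m\log(2kml))$ | Thms. 1.1, 1.3 |
| general | randomized | $(kl)^k$ poly | 5, optimal | $O(k^4m\log(2kml))$ | Thms. 1.1, 1.2 |

**Theorem 1.1.** *The GFkC problem has the following two-round algorithms with violation 1 in every metric space.*

*(a) For any $\eta\in(0,1)$, there is a randomized algorithm that sends $O(k^4m\log(2kml/\eta))$ words per machine and succeeds with probability at least $1-\eta$. Its ratio is 7 in polynomial time, or 5 in time $(kl)^k$ times a polynomial.*

*(b) There is a deterministic algorithm that sends $O(km)$ words per machine. Its ratio is 9 in polynomial time, or 7 in time $(kl)^k$ times a polynomial.*

Part (b) is a routine variant of [4, 18], included to complete the classification.

**Theorem 1.2.** *There is an absolute constant $\gamma$ such that the following holds for all integers $q,\lambda\ge0$. Consider two-round algorithms with slack $\lambda$ that send at most $q$ points per machine, on instances with $k=5$, $m=3$ and $l=16$.*

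*(a) No deterministic algorithm has ratio below 7 on all instances with $n\le\gamma(q+\lambda+1)$.*

*(b) No randomized algorithm has ratio below 5 on all instances with $n\le\gamma(q+1)(\lambda+1)$.*

**Theorem 1.3.** *Fix an integer $c\ge1$. Consider a polynomial-time two-round algorithm with slack $(kml)^c$ that sends at most $(kml)^cn^{1-1/c}$ points per machine.*

*(a) If it is deterministic and has ratio below 9, then P = NP.*

*(b) If it is randomized and has ratio below 7, then NP = RP.*

## 2 PRELIMINARIES

Write $[m]=\{1,\dots,m\}$ and $d(v,T)=\min_{s\in T}d(v,s)$. A word stores a point, a distance or a count.

**Definition 2.1 (the GFkC problem).** The input is a set $C$ of $n$ points with a metric $d$, a partition of $C$ into $m$ color classes, an integer $k$, and vectors $\alpha,\beta\in[0,1]^m$. A solution is a set $S\subseteq C$ of at most $k$ centers and a map $\phi:C\to S$. Its cost is $\max_v d(v,\phi(v))$. Let $O_s=\phi^{-1}(s)$, which may be empty, and let $O_s^h$ be its points of color $h$. The solution has *slack* $\lambda$ if

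$$\beta_h|O_s|-\lambda\le|O_s^h|\le\alpha_h|O_s|+\lambda\qquad\text{for all }s\in S\text{ and all colors }h.$$

It is *fair* if it has slack 0. We consider only instances that have a fair solution, and $\tau$ denotes the minimum cost of one.

Following [5], a solution has *violation 1* if there is a fair fractional assignment such that every $|O_s|$ and every $|O_s^h|$ is the floor or ceiling of its fractional counterpart. Violation 1 implies slack 2.

**Definition 2.2 (two-round algorithm).** Machine $j\in[l]$ holds a set $M_j$, and these sets partition $C$. Every point carries a name and a color. A party can evaluate $d(u,v)$ only when it holds both points. The parameters and the random bits may be public.

1. Each machine sends the coordinator some of its points, together with a message.
2. The coordinator chooses $S$ among the received points. It sends each machine a reply, which may contain any received points. Each machine then assigns its own points to $S$, with no further communication.

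The algorithm has ratio $\rho$ and slack $\lambda$ if, on every instance, its output has cost at most $\rho\tau$ and slack $\lambda$. A randomized algorithm must achieve this with probability at least $3/4$ on every instance.

This is the communication pattern of [18], where the reply is the assignment of the weighted representatives. Distances are accessed as in [10]. Our lower bounds limit only the number of points sent, so the messages and replies may have any length.

Greedy-kC [13] picks an arbitrary point and then repeatedly adds a farthest point, until it has $k$ points or exhausts its input.

**Lemma 2.3 ([13]).** *On any nonempty $V\subseteq C$, Greedy-kC returns a set within distance $2\tau$ of every point of $V$.*

Indeed, otherwise there would be $k+1$ points at pairwise distance above $2\tau$, and two of them would share an optimal cluster. We also use the supply–demand form of Hall's theorem.

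**Theorem 2.4 ([12]).** *Consider finitely many suppliers, each with a capacity and a subset of $S$ that it may serve. Demands $y\in\mathbb R_{\ge0}^S$ can be met exactly if and only if, for every $T\subseteq S$, the sum $y(T)=\sum_{s\in T}y(s)$ is at most the total capacity of the suppliers that may serve a member of $T$. If the capacities and demands are integers, the shipments can be taken to be integers.*

## 3 OBTAINING THE SUMMARY ON EACH MACHINE

Machine $j$ first computes the candidate centers $E_j=\text{Greedy-kC}(M_j)$. Let $E=\bigcup_jE_j$, so that $|E|\le kl$. The machine then splits each of its color classes into blocks and samples from every block.

Let $G_\theta$ be the graph joining points at distance at most $\theta$. A nonempty set $Q$ is *$\kappa$-robust* if there is no $Z\subseteq Q$ with $|Z|<\kappa$ such that $G_\theta[Q\setminus Z]$ has two or more components. Partitions of dense graphs into highly connected parts were used by Bohman et al. [6]. Algorithm 1 computes such a partition for graphs that are covered by $k$ unknown cliques.

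```
Algorithm 1: Decompose(V, θ)
repeat at most k times, while V is nonempty:            (one phase)
    κ ← ⌈|V|/(2k)⌉; start with the single piece V
    while some piece Q is not κ-robust:
        find Z with |Z| < κ that disconnects Q in G_θ
        replace Q by the components of G_θ[Q \ Z]
        if there are more than k pieces, fail
    while some v ∈ V outside all pieces has ≥ κ neighbors in a piece Q:
        add v to Q
    output each piece Q as a block, with κ_Q = min{κ, |Q|}
    remove these blocks from V
if V is nonempty, fail
```

The algorithm runs in polynomial time, using minimum vertex cuts.

**Lemma 3.1.** *If Decompose does not fail, it partitions $V$ into at most $k^2$ blocks, each block $Q$ is $\kappa_Q$-robust, and $\sum_Q(|Q|/\kappa_Q)^2\le5k^3$. It does not fail when $V$ can be partitioned into at most $k$ cliques of $G_\theta$.*

*Proof.* Adding a vertex with at least $\kappa$ neighbors in a $\kappa$-robust set preserves robustness, because one of these neighbors survives the deletion of any $\kappa-1$ vertices. Hence all blocks are robust. A phase that starts with the set $V$ outputs at most $k$ blocks, and they satisfy

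$$\sum_Q(|Q|/\kappa_Q)^2\le\sum_Q\left(1+|Q|^2/\kappa^2\right)\le k+(|V|/\kappa)^2\le5k^2.$$

Summing over the phases proves the first claim.

For the second claim, fix a partition into at most $k$ cliques and consider one phase. During the first inner loop there are no edges between different pieces, so each clique meets at most one piece. There are thus at most $k$ pieces and at most $k-1$ splits. The splits discard at most $(k-1)(\kappa-1)<|V|/2$ vertices.

Some clique therefore keeps more than $|V|/(2k)$ vertices in the pieces. This is at least $\kappa$ vertices, all in one piece. After the second inner loop, every vertex of that clique lies in some piece. So each phase exhausts a clique, and $k$ phases suffice. □

For each of its nonempty color classes $V$, a machine tries 0 and the pairwise distances in $V$ as thresholds, in increasing order. It keeps the first decomposition that succeeds. The optimal clusters are cliques of $G_{2\tau}$, so the chosen threshold is at most $2\tau$.

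From now on, $\theta$ is the largest chosen threshold over all machines and colors. Thus $\theta\le2\tau$, and every block $Q$ is $\kappa_Q$-robust in $G_\theta$. For nonempty $T\subseteq C$, define

$$N_Q(T,r)=|\{v\in Q:d(v,T)\le r\}|.$$

**Lemma 3.2.** *If $N_Q(T,r)>0$, then $N_Q(T,r+\theta)\ge\min\{|Q|,\,N_Q(T,r)+\kappa_Q\}$.*

*Proof.* Let $X\subseteq Y$ be the sets counted by $N_Q(T,r)$ and $N_Q(T,r+\theta)$. By the triangle inequality, $G_\theta$ has no edge between $X$ and $Q\setminus Y$. If $Y\ne Q$, then deleting $Y\setminus X$ disconnects $Q$, so $|Y\setminus X|\ge\kappa_Q$. □

This gain of $\kappa_Q$ points will absorb the sampling error. Set

$$\Lambda=\ln\frac{2k^2ml(kl)^k}{\eta},\qquad p_Q=\left\lceil5\Lambda(|Q|/\kappa_Q)^2\right\rceil,\qquad\Delta_Q=\lfloor\kappa_Q/3\rfloor.$$

The machine builds a multiset $U_Q$ with integer weights. Let $w=\lfloor|Q|/p_Q\rfloor$. It puts $|Q|-wp_Q$ fixed points of $Q$ into $U_Q$, each with weight 1. If $w\ge1$, it also adds $p_Q$ independent uniform samples from the other $wp_Q$ points, each with weight $w$. Let $\hat N_Q(T,r)$ be the total weight of the members of $U_Q$ within distance $r$ of $T$.

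**Lemma 3.3.** *With probability at least $1-\eta$,*

$$|\hat N_Q(T,r)-N_Q(T,r)|\le\Delta_Q\tag{1}$$

*for all blocks $Q$, all $T\subseteq E$ with $1\le|T|\le k$, and all $r\ge0$.*

*Proof.* The blocks and the set $E$ do not depend on the samples. Fix $Q$ and $T$. If $w=0$, there is no error.

Otherwise we use the Dvoretzky–Kiefer–Wolfowitz inequality [17]. It states that the empirical distribution function of $p$ independent samples differs somewhere from the true one by more than $\varepsilon$ with probability at most $2e^{-2p\varepsilon^2}$. Apply it to the values $d(\cdot,T)$ with $\varepsilon=\kappa_Q/(3|Q|)$. Except with probability $2e^{-\Lambda}$, the error is at most $\kappa_Q/3$ for all $r$. The error is an integer, so it is then at most $\Delta_Q$.

A union bound over at most $k^2ml$ blocks and $(kl)^k$ sets $T$ completes the proof. □

Machine $j$ sends $E_j$ and its thresholds. For each block $Q$, it also sends the color, $|Q|$, $\Delta_Q$ and $U_Q$. Since $|U_Q|<2p_Q$, Lemma 3.1 bounds the total by $O(mk^3\Lambda)=O(k^4m\log(2kml/\eta))$ words.

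## 4 DISTRIBUTED ALGORITHMS

We first show that $E$ contains good centers, using the merging argument of [5, 18].

**Lemma 4.1.** *Some $S\subseteq E$ with $|S|\le k$ admits a fair assignment of cost at most $3\tau$. The set $\text{Greedy-kC}(E)$ admits a fair assignment of cost at most $5\tau$.*

*Proof.* By Lemma 2.3, each optimal center is within $2\tau$ of $E$ and within $4\tau$ of $\text{Greedy-kC}(E)$. In either case, assign each optimal cluster as a whole to the available point nearest to its center. A disjoint union of fair clusters is fair, and the cost bounds follow from the triangle inequality. □

### 4.1 The Randomized Algorithm

Fix $S\subseteq E$ with $1\le|S|\le k$ and a radius $r\ge0$. The coordinator represents each block $Q$ by two kinds of *suppliers*.

- Each $u\in U_Q$ is a supplier with capacity equal to its weight. It may serve $s\in S$ if $d(u,s)\le r$.
- One extra supplier, the *reserve*, has capacity $\Delta_Q$. It may serve $s\in S$ if $\hat N_Q(\{s\},r+\theta)\ge2\Delta_Q$.

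The reserve accounts for points that the sample missed. Even a single point of $Q$ within distance $r$ of $s$ forces many points to lie within distance $r+\theta$, and the sample detects those.

For nonempty $T\subseteq S$, let $g_Q(T)$ be the total capacity of the suppliers of $Q$ that may serve a member of $T$.

**Lemma 4.2.** *If (1) holds, then $N_Q(T,r)\le\min\{|Q|,g_Q(T)\}\le N_Q(T,r+\theta)$.*

*Proof.* Suppose first that $N_Q(T,r)>0$, and choose $s\in T$ with $N_Q(\{s\},r)>0$. Lemma 3.2 gives $N_Q(\{s\},r+\theta)\ge\kappa_Q\ge3\Delta_Q$. By (1), the reserve may serve $s$. Hence $g_Q(T)=\hat N_Q(T,r)+\Delta_Q$, and (1) gives

$$N_Q(T,r)\le g_Q(T)\le N_Q(T,r)+2\Delta_Q\le N_Q(T,r)+\kappa_Q.$$

The claim now follows from Lemma 3.2.

Suppose next that $N_Q(T,r)=0$. Then no member of $U_Q$ may serve $T$. If the reserve may not serve $T$ either, then $g_Q(T)=0$. Otherwise it may serve some $s\in T$, and (1) gives $N_Q(\{s\},r+\theta)\ge\Delta_Q=g_Q(T)$. □

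The linear program $\mathrm{LP}(S,r)$ has a variable $f(i,s)\ge0$ whenever supplier $i$ may serve center $s$. Write $y_Q(s)$ for the amount that $s$ receives from the suppliers of $Q$. Write $y^h(s)$ for the sum of $y_Q(s)$ over the blocks of color $h$, and $y(s)$ for the sum over all blocks. The constraints are

$$\sum_sf(i,s)\le\text{capacity of }i,\qquad\sum_sy_Q(s)=|Q|,\qquad\beta_h\,y(s)\le y^h(s)\le\alpha_h\,y(s),$$

for all $i$, $Q$, $s$ and $h$.

**Lemma 4.3.** *Assume (1). If $S$ admits a fair assignment of cost at most $r$, then $\mathrm{LP}(S,r)$ is feasible. If $\mathrm{LP}(S,r)$ is feasible, then the coordinator can compute replies from which the machines obtain an assignment with violation 1 and cost at most $r+\theta$, all in polynomial time.*

*Proof.* Given a fair assignment of cost at most $r$, let $y_Q(s)$ count the points of $Q$ assigned to $s$. Lemma 4.2 gives $y_Q(T)\le N_Q(T,r)\le g_Q(T)$ for all nonempty $T\subseteq S$. By Theorem 2.4, the suppliers of $Q$ can meet these demands. This gives a feasible solution of the program.

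Conversely, take any $f$ that satisfies the first two families of constraints. By Lemma 4.2,

$$y_Q(T)\le\min\{|Q|,g_Q(T)\}\le N_Q(T,r+\theta).$$

Apply Theorem 2.4 with the actual points of $Q$ as suppliers of capacity 1. Since $y_Q(S)=|Q|$, we obtain a fractional assignment of all points of $Q$, within distance $r+\theta$, with loads exactly $y_Q$. It can be taken integral if $y_Q$ is integral. In particular, a feasible $f$ corresponds to a fair fractional assignment of $C$.

We round a feasible $f$ by the flow method of [5]. Build a network with the following arcs:

- an arc from the source to each block $Q$, carrying exactly $|Q|$ units;
- an arc from $Q$ to each of its suppliers, with that supplier's capacity;
- an uncapacitated arc from a supplier to the node $(s,h)$, if the supplier may serve $s$ and its block has color $h$;
- an arc from $(s,h)$ to $s$, with bounds $\lfloor y^h(s)\rfloor$ and $\lceil y^h(s)\rceil$;
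- an arc from $s$ to the sink, with bounds $\lfloor y(s)\rfloor$ and $\lceil y(s)\rceil$.

The solution $f$ defines a feasible flow, and all bounds are integers. Hence an integral feasible flow can be found. Let $\bar y_Q$ be its load vectors.

The coordinator sends each machine $S$, the value $r+\theta$, and the vectors $\bar y_Q$ of that machine's blocks. The integral flow satisfies the first two families of constraints, so the machine can realize each $\bar y_Q$ within distance $r+\theta$ by bipartite matching. The bounds on the last two kinds of arcs give violation 1. □

### 4.2 The Deterministic Algorithm

Here the machines use weighted representatives, as in [4, 18]. A block $Q$ consists of the points of $M_j$ that have a given color and a given nearest point $u\in E_j$, with ties broken arbitrarily. Its only supplier is $u$, which has capacity $|Q|$ and may serve the centers within distance $r$. The summary has $O(km)$ words, and we set $\theta=0$.

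Every point is within $2\tau$ of its supplier. A fair assignment of cost $r_0$ therefore makes $\mathrm{LP}(S,r_0+2\tau)$ feasible. Conversely, a feasible solution of $\mathrm{LP}(S,r)$ can be rounded by the same network. Splitting each block arbitrarily according to $\bar y_Q$ then gives violation 1 and cost at most $r+2\tau$.

### 4.3 Obtaining the Radius

The program $\mathrm{LP}(S,r)$ changes only when $r$ reaches a value $d(u,s)$ or $d(u,s)-\theta$, where $u$ and $s$ are received points. The coordinator finds the least feasible radius by testing 0 and the nonnegative values of this form. No guess of $\tau$ is needed.

```
Algorithm 2: Coordinator
polynomial version: consider only S = Greedy-kC(E)
exhaustive version: consider every S ⊆ E with 1 ≤ |S| ≤ k
choose a considered S and a radius r such that LP(S, r) is feasible
    and r is minimum
round a solution of LP(S, r) and send the replies
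```

*Proof of Theorem 1.1.* Let $r_0=5\tau$ in the polynomial version and $r_0=3\tau$ in the exhaustive version. By Lemma 4.1, some considered set admits a fair assignment of cost at most $r_0$.

With the randomized summary, (1) holds with probability at least $1-\eta$. In that case Lemma 4.3 gives $r\le r_0$ and a final cost of at most $r_0+2\tau$. With the deterministic summary, $r\le r_0+2\tau$ and the final cost is at most $r_0+4\tau$. These are the four claimed ratios. □

## 5 LOWER BOUNDS

We construct three instances $\mathcal I_0,\mathcal I_1,\mathcal I_2$ that look the same to the coordinator. The last two have fair solutions of cost 1. Each machine is unable to distinguish $\mathcal I_0$ from at least one of them, so an algorithm of ratio $\rho$ must solve $\mathcal I_0$ with cost at most $\rho$. However, any solution it can output on $\mathcal I_0$ is expensive, and is more expensive still unless it reveals a small set cover. The device of hiding points among equidistant ones is taken from [10].

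### 5.1 The Construction

Let $\mathcal F$ be a family of subsets of a nonempty universe $\mathcal U$, and let $1\le t\le|\mathcal F|$. Put $z=2t$ and $k=5t$.

There are $z$ *regions*, indexed by $u\in\mathbb Z_z$. The colors are $0$ and the pairs $(e,u)\in\mathcal U\times\mathbb Z_z$, so $m=z|\mathcal U|+1$. We set $\alpha_h=\beta_h=1/m$ for every color. The integers $W\ge2$ and $R\ge1$ are fixed later.

**Machines.** A *hub* is a pair $(F,b)\in\mathcal F\times\{1,2\}$. Each hub has several machines, called *ports*. A port $P$ has a region, a color and a weight $w_P$, and it holds $R+w_P$ points of its color. The ports of the hub $(F,b)$ are as follows.

| Port | Number | Region | Color | Weight |
|---|---|---|---|---|
| primary | one for each $e\in F$, $u\in\mathbb Z_z$ | $u$ | $(e,u)$ | $W$ |
| spare | one for each $e\in\mathcal U$, $u\in\mathbb Z_z$ | $u+1$ | $(e,u)$ | $W$ |
| pivot | one | $0$ | $0$ | $1$ |
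| filler | one | $0$ | $0$ | $W-1$ |

Each region also has two more machines, its *near pad* and its *far pad*. Let $l$ be the total number of machines, and put $A=lR$ and $B=lW+R$. The *surplus* of color $h$ in region $u$ is

$$\sigma_u(h)=\begin{cases}W&\text{if }h=(e,u)\text{ for some }e,\\(t-1)W&\text{if }h=(e,u-1)\text{ for some }e,\\tW&\text{if }h=0\text{ and }u=0,\\0&\text{otherwise.}\end{cases}$$

Let $\mathcal P(u,h)$ be the set of ports with region $u$ and color $h$. For each color $h$:

- the near pad of $u$ holds $A-R|\mathcal P(u,h)|$ points of color $h$;
- the far pad of $u$ holds $B+\sigma_u(h)-\sum_{P\in\mathcal P(u,h)}w_P$ points of color $h$.

Both numbers are at least $R$. Every color has $z(A+B)+tW$ points in total, so a single cluster containing all points is fair.

**Hidden points.** In each port $P$ we choose $w_P$ points, called *movers*. Its other $R$ points are *decoys*. In each pad we choose one point, called its *root*. The movers and roots are the *hidden* points.

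**Positions.** Points are placed on the vertices of a connected weighted graph. Each region $u$ has edges $x_ux'_u$ and $y_uy'_u$ of length 1. Each port $P$ of region $u$ has

- edges $x_Px_u$ and $y_Py_u$ of length 1;
- edges $x_Py_P$ and $x_Pg_P$ of length 2;
- an edge $g_Pg_{P^*}$ of length 1, where $P^*$ is the pivot of its hub, unless $P=P^*$.

```
y'_u --1-- y_u       x_u --1-- x'_u
            |         |
            1         1
            |         |
           y_P --2-- x_P --2-- g_P --1-- g_P* --2-- x_P*
```

The $x$-vertices of a region form its *near zone*, and the $y$-vertices form its *far zone*. The vertices $g_P$ are *gates* and belong to no region.

The root of the near pad of $u$ lies at $x_u$, and the other points of that pad lie at $x'_u$. The far pad is placed on $y_u$ and $y'_u$ in the same way. The decoys of $P$ lie at $x_P$. The movers of $P$ all lie at $y_P$ if $P$ is *idle*, and all lie at $g_P$ if $P$ is *active*.

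Points on different vertices are at their shortest-path distance. Distinct points on the same vertex are at distance 2 if they belong to a port, and at distance 1 if they belong to a pad. This is a metric, since each vertex holds points of only one machine and distinct vertices are at distance at least 1.

All distances inside a port equal 2, and all distances inside a pad equal 1. Thus **the first round depends neither on which points are hidden nor on which ports are active.**

**Instances.** In $\mathcal I_0$ every port is idle. The near zone of $u$ then has $A$ points of each color, and its far zone has $B+\sigma_u(h)$ points of color $h$.

Suppose that distinct sets $F_1,\dots,F_t\in\mathcal F$ cover $\mathcal U$. For each $e$, choose $i(e)$ with $e\in F_{i(e)}$. For $b\in\{1,2\}$, the instance $\mathcal I_b$ is obtained from $\mathcal I_0$ by activating the following ports of each hub $(F_i,b)$:

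- the pivot and the filler;
- for each color $(e,u)$, the primary port of that color if $i=i(e)$, and the spare port of that color otherwise.

**Lemma 5.1.** *The instances $\mathcal I_1$ and $\mathcal I_2$ have fair solutions of cost 1.*

*Proof.* Activation removes exactly $\sigma_u(h)$ points of color $h$ from the far zone of $u$. Each of the $2z$ zones is then balanced and lies within distance 1 of its root. The gates of each hub $(F_i,b)$ hold exactly $W$ points of every color, all within distance 1 of the single mover of the pivot. This gives $2z+t=k$ fair clusters. □

**Lemma 5.2.** *Fix the random bits of a two-round algorithm. Suppose that it sends no hidden point, and that its outputs on $\mathcal I_1$ and $\mathcal I_2$ have cost at most $\rho$. Then its output on $\mathcal I_0$ has cost at most $\rho$.*

*Proof.* The first round is the same in all three instances, and the points sent have the same positions. The coordinator therefore chooses the same centers and the same replies.

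The instances $\mathcal I_1$ and $\mathcal I_2$ activate ports of different hubs. So for every machine there is a $b\in\{1,2\}$ such that its points have the same positions in $\mathcal I_b$ as in $\mathcal I_0$. Every distance that it can evaluate is the same in these two instances. It thus makes the same assignment in both, and the distances in that assignment are at most $\rho$. □

### 5.2 Solutions of the Idle Instance

**Lemma 5.3.** *In $\mathcal I_0$, let $v$ and $s$ be points in different regions, neither of which is a root.*

*(a) We have $d(v,s)\ge5$. If $d(v,s)<7$, then $v$ and $s$ belong to ports of the same hub.*

*(b) Suppose that $v$ lies in a far zone. Then $d(v,s)\ge7$. If $d(v,s)<9$, then $v$ and $s$ belong to ports of the same hub.*

*Proof.* Consider a shortest path from $v$ to $s$. It can change region only by a *crossing* $x_P,g_P,\dots,g_{P'},x_{P'}$ whose inner vertices are gates. Here $P\ne P'$ are ports of one hub, so a crossing has length at least 5. We may assume $d(v,s)<10$. The path then consists of a prefix inside the region of $v$, one crossing, and a suffix inside the region of $s$.

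Inside region $u$, every edge of length 1 has $x_u$ or $y_u$ as an endpoint. Hence a path inside the region between any other two distinct vertices has length at least 2. The prefix and the suffix thus each have length 0 or at least 2. If both have length 0, then $v$ belongs to $P$ and $s$ belongs to $P'$. This proves (a).

In case (b), the prefix first leaves the far zone by an edge $y_{P''}x_{P''}$ of length 2, so $d(v,s)\ge7$. The part of the prefix before this edge, the part after it, and the suffix each have length 0 or at least 2. If $d(v,s)<9$, all three have length 0. Then $v$ lies at $y_P$ and $s$ lies at $x_{P'}$. □

Given integers $q,\lambda\ge0$, we use two parameter settings. Each designates $J$ points of $\mathcal I_0$ as *exceptional* and has a base value $\rho_0$. In both settings,

$$W=2(J+2k\lambda+1).$$

| Setting | Exceptional points | $J$ | $R$ | $\rho_0$ |
|---|---|---|---|---|
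| deterministic | all roots and all points in near zones | $z(mA+1)$ | $q+1$ | 7 |
| randomized | all roots | $2z$ | $8lW(q+1)$ | 5 |

The first setting is evaluated in the order $R,A,J,W$, and the second in the order $J,W,R,A$. Since $n=m(z(A+B)+tW)$, the two settings respectively satisfy

$$n\le\mathrm{poly}(k,m,l)\,(q+\lambda+1)\qquad\text{and}\qquad n\le\mathrm{poly}(k,m,l)\,(q+1)(\lambda+1).\tag{2}$$

**Lemma 5.4.** *Let $(S,\phi)$ be a solution of $\mathcal I_0$ with slack $\lambda$ and no hidden center. Its cost is at least $\rho_0$. If its cost is below $\rho_0+2$, then*

$$\mathcal F_S=\{F:\text{some center belongs to a port of }(F,1)\text{ or }(F,2)\}$$

*is a cover of $\mathcal U$ by at most $5t$ sets.*

*Proof.* There are $z(A+B)+tW$ points of color 0, and $z=2t$. So the centers in some region $u$ together receive at most $A+B+W/2$ of them. Within one cluster, the counts of any two colors differ by at most $2\lambda$. The centers in region $u$ therefore receive at most $A+B+W/2+2k\lambda$ points of each color.

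Fix $e\in\mathcal U$. Region $u$ contains $A+B+W$ points of color $(e,u)$. At least $W/2-2k\lambda=J+1$ of them are assigned to centers in other regions. Let $v$ be such a point that is not exceptional. Then $v$ is not a root, and in the deterministic setting it lies in the far zone. Lemma 5.3 gives $d(v,\phi(v))\ge\rho_0$.

If $d(v,\phi(v))<\rho_0+2$, the same lemma places $v$ and $\phi(v)$ in ports of one hub $(F,b)$. The port of $v$ has region $u$ and color $(e,u)$. Since $z\ge2$, it is a primary port, so $e\in F$. Thus $\mathcal F_S$ covers $\mathcal U$, and $|\mathcal F_S|\le|S|\le5t$. □

### 5.3 Proofs of the Lower Bounds

**Lemma 5.5.** *Suppose that $t$ sets of $\mathcal F$ cover $\mathcal U$. Consider an algorithm that, on the instances above, sends at most $q$ points per machine and has ratio $\rho$ and slack $\lambda$. Call its output on $\mathcal I_0$ good if it has cost at most $\rho$, slack $\lambda$, and no hidden center.*

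*(a) If the algorithm is deterministic, use the deterministic setting and choose the hidden points among the points not sent. Then the output is good.*

*(b) If the algorithm is randomized, use the randomized setting and choose the hidden points of each machine uniformly at random. Then the output is good with probability at least $1/8$.*

*Proof.* (a) The first round can be run before the hidden points are chosen. Since $R>q$, every machine has enough unsent points. The claim follows from Lemmas 5.1 and 5.2, together with the slack guarantee on $\mathcal I_0$.

(b) The points sent are independent of the choice of hidden points. Each machine has at least $R$ points, of which at most $W$ are hidden. So some hidden point is sent with probability at most $lqW/R\le1/8$. On each of the three instances, the algorithm fails with probability at most $1/4$. With probability at least $1/8$, none of these four events occurs, and Lemmas 5.1 and 5.2 apply. □

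*Proof of Theorem 1.2.* Take $\mathcal U=\{e\}$, $\mathcal F=\{\{e\}\}$ and $t=1$. Then $k=5$ and $m=3$. There are two hubs with six ports each, and four pads, so $l=16$. By Lemma 5.5 a good output exists, and Lemma 5.4 gives $\rho\ge\rho_0$. The bounds on $n$ follow from (2). □

*Proof of Theorem 1.3.* Given $(\mathcal U,\mathcal F,t)$, it is NP-hard to distinguish the case where $t$ sets cover $\mathcal U$ from the case where every cover has more than $5t$ sets. This is a weak form of the logarithmic hardness of Set Cover [11].

Build the construction with $\lambda=(kml)^c$. By (2), $n\le K(q+1)$ for an integer $K$ that is polynomial in the size of the Set Cover instance and independent of $q$. Choose $q=(2K(kml)^c)^c$. Then $n$ is polynomial, and the number of points sent by a machine is at most

$$(kml)^c(2Kq)^{1-1/c}\le2K(kml)^cq^{1-1/c}=q.$$

Choose the hidden points as in Lemma 5.5, build $\mathcal I_0$, and simulate the algorithm on it. These steps take polynomial time and do not require knowing a cover. Accept if $\mathcal F_S$ is a cover with at most $5t$ sets.

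We never accept when every cover has more than $5t$ sets. Suppose that $t$ sets suffice and that $\rho<\rho_0+2$. By Lemmas 5.4 and 5.5, we always accept in the deterministic case, and we accept with probability at least $1/8$ in the randomized case. This gives P = NP and NP = RP, respectively. □

**Corollary 5.6.** *Fix a constant slack $\lambda$.*

*(a) A two-round algorithm with ratio below 5 on all metrics of doubling dimension at most $D$ must send $\Omega(2^D)$ points on some instance, even when $k$, $m$ and $l$ are constants.*

*(b) A two-round algorithm with ratio below 7 and failure probability at most $\eta$ in general metrics must send $\Omega(\log(1/\eta))$ points on some instance.*

*Proof.* A metric on at most $2^D$ points has doubling dimension at most $D$, so (a) follows from Theorem 1.2(b).

For (b), suppose that each machine sends at most $q$ points. Use the deterministic setting from the proof of Theorem 1.2, in which $n=O(q+1)$. Over all choices of hidden points there are at most $3\cdot2^n$ instances. For every value of its random bits, the algorithm fails on one of them. Hence $\eta\ge2^{-n}/3$. □

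## 6 CONCLUSIONS

We determined the optimal two-round ratios for the GFkC problem in general metrics. The ratio 5 rises by exactly 2 if the algorithm must be deterministic. Under standard complexity assumptions, it also rises by exactly 2 if the algorithm must run in polynomial time, and the two losses add. In particular, the ratio 9 of [4] can be improved in polynomial time only by using randomness, and some exponential dependence on $D$ in [18] is unavoidable.

The lower bounds concern the model of Definition 2.2, in which machines report once and access the metric through distance evaluations. Theorem 1.3 also uses a growing number of colors. It remains open whether the polynomial-time ratios can be improved for a fixed number of colors, and whether the randomized ratios can be reached with summaries of size nearly linear in $k$.
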